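# Classification of σ-validity in transfinitely iterated announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is $\sigma$-valid if its truth values under its own repeated announcement follow the binary sequence $\sigma$ whenever they start with the first digit of $\sigma$. Yamada classified the sequences of length at most $\omega$ and proposed the transfinite case as future work. We classify the sequences of every ordinal length, for the basic epistemic language with at least two agents over K45, KD45, and S5.

Call an ordinal *describable* if it is the least order type of a well-ordered model of some first-order sentence. The ordinals that occur as the earliest stage, over all models, at which a true lie becomes false again are exactly the describable ordinals greater than $1$. The same holds for the earliest stage at which an impossible lie becomes true in KD45 and S5. For impossible lies in K45, exactly the infinite describable powers of $\omega$ occur. Consequently, the hierarchy of $01^\alpha$-valid formulas is strict at every step below the least $\Sigma^1_1$-reflecting ordinal, pauses there for the first time, and becomes constant exactly at $\delta^1_2$. Whether a true lie or an impossible lie keeps its value at all later ordinal stages is $\Pi^1_2$-complete. The same construction shows that satisfiability for the modal iteration calculus is $\Sigma^1_2$-complete.

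## 1 Introduction

An announcement changes what its hearers believe, so it can change the truth value of the announced formula. Public announcement logic (PAL; Plaza, 2007) models an announcement of $\varphi$ by removing the states that falsify $\varphi$. Believed public announcement logic (BPAL; Gerbrandy & Groeneveld, 1997) removes only the arrows into those states. In BPAL one can therefore follow a formula through repeated announcements even after it has been false.

Success and self-refutation describe what one announcement does to a true formula (Holliday & Icard, 2010). Ågotnes, van Ditmarsch, and Wang (2018) added the two notions for false formulas. A *true lie* always becomes true when falsely announced, and an *impossible lie* always stays false. They also introduced $\sigma$-validity, under which these four notions correspond to $\sigma=11,10,01,00$.

Yamada (2026a) refuted their conjectured classification and found the correct one for sequences of length at most $\omega$. Its main feature is an infinite hierarchy. For each $k\ge1$, some true lie is guaranteed to stay true for $k$ rounds, but not for $k+1$. Impossible lies form a similar hierarchy in S5 and in KD45 with at least two agents.

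On an infinite model the process need not stop after $\omega$ rounds. It can be continued through the ordinals until it reaches the announcement limit (van Benthem, 2007). Yamada (2026b) compares finite and transfinite versions of eventual success and related notions, and Yamada (2026c) shows that one formula can take arbitrarily long to stabilize as the model varies. This leaves the question that the finite hierarchy raises: for exactly how long can a lie be *guaranteed* to hold?

In this paper, we answer this question for K45, KD45, and S5 with at least two agents. The *breakdown ordinal* of a lie is the earliest stage at which it departs from its pattern in some model.

- The breakdown ordinals of true lies are exactly the describable ordinals greater than $1$. The same holds for impossible lies in KD45 and S5. For impossible lies in K45, they are exactly the infinite describable powers of $\omega$ (Theorem 2).
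- This gives the classification for sequences of all ordinal lengths (Theorem 4). The hierarchy $01^\alpha$ has its first gap at the least $\Sigma^1_1$-reflecting ordinal and ends at $\delta^1_2$ (Theorem 3).
- It is $\Pi^1_2$-complete to decide whether a lie never breaks down (Theorem 17). Survival in the announcement limit in S5 is also $\Pi^1_2$-complete, and satisfiability for the modal iteration calculus is $\Sigma^1_2$-complete (Corollary 18).

The closest earlier complexity results are due to Miller and Moss (2005) and to Dawar, Grädel, and Kreutzer (2004). The former proved $\Sigma^1_1$-completeness of satisfiability for logics of finitely iterated relativization. The latter proved that satisfiability for the modal iteration calculus is not arithmetical.

We borrow two devices. One is to store data in the ranks of well-founded trees and read it off by iteration; it appears in these two papers and in Ågotnes et al. (2018). The other is the usual coding of a directed edge by two agents. The new ingredient is a formula that treats *the stages of its own announcement* as the universe of a first-order structure. It checks a given sentence in that structure and delivers the verdict exactly when the structure ends.

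Section 2 fixes notation, and Section 3 states the classification and derives it from lemmas. Section 4 proves those lemmas. Section 5 treats complexity, and Section 6 discusses the results.

## 2 Basic definitions

Let $G$ be a finite set of agents containing two distinct agents $a,b$. Limit ordinals are nonzero.

**Definition 1.** The language $\mathcal L$ is given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi$, where $i\in G$ and $p$ ranges over a countably infinite set of letters. Models $M=(W,\{R_i\}_{i\in G},V)$ and truth are as usual. A model is K45 if every $R_i$ is transitive and Euclidean, KD45 if every $R_i$ is also serial, and S5 if every $R_i$ is an equivalence relation.

**Definition 2** (cf. Yamada, 2026b). Given $M$ and $\varphi$, define by recursion on ordinals
$$A_\beta=\{v\in W: M^\xi,v\models\varphi\text{ for all }\xi<\beta\},\qquad M^\beta=(W,\{R_i\cap(W\times A_\beta)\}_{i\in G},V).$$
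The *truth pattern* of $\varphi$ at $M,w$ is given by $\mathrm{tr}_{M,w}(\beta)=1$ if $M^\beta,w\models\varphi$, and $\mathrm{tr}_{M,w}(\beta)=0$ otherwise.

Thus $M^{\beta+1}$ is the BPAL update of $M^\beta$, and relations are intersected at limits. Call a formula *$a$-subjective* if it is a Boolean combination of formulas $\Diamond_a\psi$.

**Lemma 1.** *Let $M$ be K45. Then every $M^\beta$ is K45, and $(M^\beta)^\gamma=M^{\beta+\gamma}$. If $wR_au$, then $w$ and $u$ satisfy the same $a$-subjective formulas in every $M^\beta$.*

*Proof.* Restricting the targets of arrows preserves transitivity and Euclideanness. The equation follows by induction on $\gamma$. If $wR_au$, then $R_a(w)=R_a(u)$, so the two states have the same $a$-successors at every stage. ∎

A *sentence* is a first-order sentence in a finite relational vocabulary containing $<$. We freely describe functions by their graphs.

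**Definition 3.** For $\alpha\ge1$, an *$\alpha$-model* of a sentence $\theta$ is a model with universe $\alpha$ in which $<$ is the usual order. The sentence *describes* $\alpha$ if $\alpha$ is least such that $\theta$ has an $\alpha$-model. Put
$$D=\{\alpha:\text{some sentence describes }\alpha\},\qquad E=D\cap\{\omega^\xi:\xi\ge1\}.$$

We write $\delta=\delta^1_2$ for the supremum of the order types of the $\Delta^1_2$ well-orderings of $\omega$.

A nonzero ordinal $\alpha$ is *$\Sigma^1_1$-reflecting* if every existential second-order statement with parameters that holds in $(L_\alpha,\in)$ also holds in some $L_\beta$, $\beta<\alpha$, containing the parameters. The least such ordinal is written $\sigma^1_1$. It lies strictly between the least non-recursive ordinal and $\delta$ (Richter & Aczel, 1974).

## 3 Classification of transfinite σ-validity

Fix one of the classes K45, KD45, S5. Only initial models are required to lie in the class. A *sequence* is a map $\sigma:\gamma\to\{0,1\}$ with $\gamma\ge2$ an ordinal. For example, $01^\alpha$ has length $1+\alpha$.

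**Definition 4.** A formula $\varphi$ is *$\sigma$-satisfiable* if $\sigma$ is an initial segment of $\mathrm{tr}_{M,w}$ for some $M,w$. It is *$\sigma$-valid* if $\sigma$ is an initial segment of $\mathrm{tr}_{M,w}$ whenever $\mathrm{tr}_{M,w}(0)=\sigma(0)$. Let $\mathrm{Val}(\sigma)$ be the set of $\sigma$-valid formulas. Let $S$ be the class of sequences $\sigma$ for which some formula is both $\sigma$-valid and $\sigma$-satisfiable. For $\sigma\in S$, put
$$[\sigma]=\{\sigma'\in S:\mathrm{Val}(\sigma')=\mathrm{Val}(\sigma)\}.$$

For lengths at most $\omega$ these are the notions of Yamada (2026a). We use the following part of his classification theorem and its proof.

**Fact** (Yamada, 2026a). *Every member of $S$ of length at most $\omega$ is an initial segment of $0^\omega$, $01^\omega$, $10^\omega$, $101^\omega$, or $1^\omega$. Those beginning with $1$ form two distinct classes $[10^\omega],[1^\omega]$ in K45, and four distinct classes $[10],[10^\omega],[101^\omega],[1^\omega]$ in KD45 and S5.*

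**Definition 5.** For $c\in\{0,1\}$, the *breakdown ordinal* $\mathrm{bd}_c(\varphi)$ is the least $\beta\ge1$ such that some $M,w$ has $\mathrm{tr}_{M,w}(0)=0$ and $\mathrm{tr}_{M,w}(\beta)\ne c$. It is $\infty$ if there is no such $\beta$.

Hence
$$\varphi\text{ is }0c^\alpha\text{-valid}\iff \mathrm{bd}_c(\varphi)\ge1+\alpha.\tag{1}$$
In particular, true lies are the formulas with $\mathrm{bd}_1\ge2$, and impossible lies are those with $\mathrm{bd}_0\ge2$.

**Example 1.** Clearly $\mathrm{bd}_0(p)=\infty$. The formula $p\vee\Box_ap$ is a true lie in all three classes (Ågotnes et al., 2018). Its truth is preserved when arrows are deleted, so it is $11$-valid and $\mathrm{bd}_1(p\vee\Box_ap)=\infty$. Both formulas are false in some S5 model.

**Theorem 2** (Breakdown theorem). *Let $|G|\ge2$ and let $\alpha\ge2$ be an ordinal.*

1. *In K45, KD45, and S5: $\alpha=\mathrm{bd}_1(\varphi)$ for some $\varphi$ iff $\alpha\in D$.*
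2. *In KD45 and S5: $\alpha=\mathrm{bd}_0(\varphi)$ for some $\varphi$ iff $\alpha\in D$.*
3. *In K45: $\alpha=\mathrm{bd}_0(\varphi)$ for some $\varphi$ iff $\alpha\in E$.*

*Proof.* Necessity follows from Lemmas 7 and 8. Sufficiency follows from Lemmas 10 and 13. ∎

**Theorem 3.** *We have $\sup D=\sup E=\delta\notin D$. The least nonzero ordinal outside $D$ is $\sigma^1_1$.*

*Proof.* See Lemmas 15 and 16. ∎

**Theorem 4** (Transfinite classification theorem). *Let $|G|\ge2$.*

1. *In K45:*
$$S=\bigsqcup_{\alpha\in E}[0^\alpha]\sqcup[0^\delta]\sqcup\bigsqcup_{\alpha\in D}[01^\alpha]\sqcup[01^\delta]\sqcup[10^\omega]\sqcup[1^\omega].$$
2. *In KD45 and S5:*
$$S=\bigsqcup_{\alpha\in D\setminus\{1\}}[0^\alpha]\sqcup[0^\delta]\sqcup\bigsqcup_{\alpha\in D}[01^\alpha]\sqcup[01^\delta]\sqcup[10]\sqcup[10^\omega]\sqcup[101^\omega]\sqcup[1^\omega].$$

*In all three classes, $\sigma^1_1$ is the least $\alpha\ge1$ with $\mathrm{Val}(01^\alpha)=\mathrm{Val}(01^{\alpha+1})$, and $\delta$ is the least $\alpha$ from which $\mathrm{Val}(01^\alpha)$ is constant.*

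**Remark 1.** Two agents are needed. With one agent, the K45 model generated by a state stabilizes at a finite stage (Yamada, 2026b, Lemma 6), so transfinite sequences add no classes.

*Proof of Theorem 4.*

**Well-definedness.** All sequences $0c^\alpha$ belong to $S$ by Example 1. The displayed sequences beginning with $1$ belong to $S$ by the Fact.

**Equality.** Let $\sigma\in S$. If $\sigma$ begins with $1$, it lies in a displayed class by Lemmas 5 and 6 and the Fact. Otherwise it has the form $0c^\alpha$ by Lemma 6.

Let $B_c$ be the set of ordinals $\ge2$ that are values of $\mathrm{bd}_c$. By (1), two sequences $0cc\cdots$ of lengths $\gamma\le\gamma'$ have the same valid formulas iff
$$B_c\cap[\gamma,\gamma')=\varnothing.\tag{2}$$
By Theorems 2 and 3, $B_c$ is a cofinal subset of $\delta$. So a sequence of length $\gamma<\delta$ is equivalent to the one of length $\min(B_c\setminus\gamma)$, and all sequences of length at least $\delta$ are equivalent. Theorem 2 identifies these representatives with the displayed ones, since $\alpha\mapsto1+\alpha$ maps $D$ onto $D\setminus\{1\}$.

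**Disjointness.** Within the families beginning with $00$ and $01$, use (2). Within the family beginning with $1$, use the Fact. The formula $p$ is $11$-valid and $0^\alpha$-valid for all $\alpha$, but it is neither $01$-valid nor $10$-valid. The formula $p\vee\Box_ap$ is $11$-valid and $01^\alpha$-valid for all $\alpha$, but it is neither $00$-valid nor $10$-valid. These two formulas separate all remaining pairs.

The last assertion follows from (2) and Theorems 2 and 3. ∎

## 4 Lemmas for the classification theorem

### 4.1 Collapse lemma

**Lemma 5.** *If $\sigma$ has infinite length, begins with $1$, and is constant from position $2$ on, then $\mathrm{Val}(\sigma)=\mathrm{Val}(\sigma{\restriction}\omega)$.*

*Proof.* Let $\varphi$ be $\sigma{\restriction}\omega$-valid, and let $M$ be a model in the class. If $\varphi$ is $11$-valid, then $A_2=A_1$. If it is $10$-valid, then $A_2=\varnothing$. In either case $M^\beta=M^2$ for all $\beta\ge2$, so $\varphi$ is $\sigma$-valid. The other inclusion is immediate. ∎

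### 4.2 Nonexistence lemmas

**Lemma 6.** *Every member of $S$ is an initial segment of $0^\alpha$, $01^\alpha$, $10^\alpha$, $101^\alpha$, or $1^\alpha$ for some $\alpha$.*

*Proof.* By the Fact, we may assume that $\sigma\in S$ has infinite length and that $\sigma{\restriction}\omega$ is one of the five listed sequences. Let $\varphi$ witness $\sigma\in S$. By the finite model property, some finite $M,w$ in the class has $\mathrm{tr}_{M,w}(0)=\sigma(0)$. Then $\sigma$ is an initial segment of $\mathrm{tr}_{M,w}$. This pattern is constant from a finite stage on, because $M$ is finite. ∎

**Lemma 7.** *If $\mathrm{bd}_c(\varphi)=\alpha<\infty$, then $\alpha\in D$.*

*Proof.* All positive integers are describable, so let $\alpha$ be infinite. We write a sentence $\theta$ whose elements serve both as stages and as states.

The vocabulary has symbols for $W$, the relations $R_i$, and the letters in $\varphi$. For each subformula $\psi$ it also has a binary symbol $T_\psi$ and a unary symbol $T'_\psi$. The sentence says:

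- $(W,\{R_i\})$ satisfies the frame conditions of the class.
- For each $\xi$, the sets $T_\psi(\xi,\cdot)$ obey the truth clauses with arrow targets restricted to $\{v:\forall\zeta<\xi\ T_\varphi(\zeta,v)\}$.
- The sets $T'_\psi$ obey the truth clauses with targets restricted to $\{v:\forall\zeta\ T_\varphi(\zeta,v)\}$.
- For some $w\in W$, $T_\varphi(0,w)$ is false and the truth value of $T'_\varphi(w)$ is not $c$.

In a $\beta$-model, induction shows that $T_\psi(\xi,\cdot)$ is truth in $M^\xi$ and that $T'_\psi$ is truth in $M^\beta$. Hence $\beta\ge\alpha$.

Conversely, let $M,w$ witness the breakdown at $\alpha$. Close $\{w\}$ under two choices. For each state and agent, choose one successor if there is one. For each state, each $\xi\le\alpha$, and each subformula $\Box_i\psi$ false there in $M^\xi$, choose one counterexample in $M^\xi$.

The resulting submodel lies in the class and has at most $|\alpha|$ states. By induction on $\xi\le\alpha$ and on subformulas, it gives the same truth values as $M$. Copying it into $\alpha$ yields an $\alpha$-model of $\theta$. ∎

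**Lemma 8.** *In K45, if $2\le\mathrm{bd}_0(\varphi)=\alpha<\infty$, then $\alpha=\omega^\xi$ for some $\xi\ge1$.*

*Proof.* Otherwise $\alpha=\beta+\gamma$ with $0<\beta,\gamma<\alpha$. Let $M,w$ witness the breakdown. Then $\varphi$ is false at $M^\beta,w$ and true at $(M^\beta)^\gamma,w$. Since $M^\beta$ is K45, this gives $\mathrm{bd}_0(\varphi)\le\gamma$, a contradiction. ∎

### 4.3 Existence lemmas

We first introduce a programming language that announcements can simulate. We then write in it a program that stops at a given describable ordinal.

#### 4.3.1 Systems and their simulation

**Definition 6.** A *system* consists of disjoint finite sets $T$ of *tokens* and $I$ of *inputs*, and a *rule* $\kappa_t$ for each $t\in T$. Rules are *system formulas*: formulas with one modality $\Box$ over the letters $T\cup I$.

A *run* consists of a directed graph, a set of nodes at which each token holds initially, and, for each input and node, an arbitrary set of ordinal stages at which the input holds there. The tokens evolve by
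$$t\text{ holds at }v\text{ at stage }\beta\iff t\text{ holds at }v\text{ initially and }\kappa_t\text{ fails at }v\text{ at all stages }\xi<\beta.\tag{3}$$
At each stage, $\Box$ is interpreted along the edges of the graph.

A token is thus destroyed by its rule and never returns. If it holds at all stages below a limit, it holds at the limit.

Given a system, add a token $\mathsf{tick}$ with rule $\Box\neg\mathsf{tick}$. Put $T^+=T\cup\{\mathsf{tick}\}$ and $\mathsf{ring}=\mathsf{tick}\wedge\Box\neg\mathsf{tick}$.

The *types* are the members of $T^+\cup I\cup\{\mathsf{in},\mathsf{out},r\}$. Take a letter $p_j$ for each type $j$. A state has type $j$ if it satisfies $\chi_j=p_j\wedge\bigwedge_{j'\ne j}\neg p_{j'}$. For $j\in I\cup\{\mathsf{out}\}$, write
$$\langle j\rangle\psi=\Diamond_a\bigl(\chi_j\wedge\Diamond_b(\chi_{\mathsf{in}}\wedge\psi)\bigr).$$
Translate system formulas into $\mathcal L$ by commuting with the Boolean connectives and setting
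$$t^*=\Diamond_a\chi_t\quad(t\in T^+),\qquad(\Diamond\psi)^*=\langle\mathsf{out}\rangle\psi^*,\qquad e^*=\langle e\rangle\,\mathsf{ring}^*\quad(e\in I).$$
Every translation is $a$-subjective. Finally, for $c\in\{0,1\}$ and $\rho\in\mathcal L$, define
$$F_{t,1}=t^*\wedge\kappa_t^*,\qquad F_{t,0}=\neg t^*\vee\kappa_t^*,\qquad \varphi_{c,\rho}=\neg\Bigl((\chi_r\wedge\rho)\vee\bigvee_{t\in T^+}(\chi_t\wedge F_{t,c})\Bigr).$$
At a state of type $r$, the formula $\varphi_{c,\rho}$ is false exactly when $\rho$ is true.

**Lemma 9** (Simulation). *Iterate the announcement of $\varphi=\varphi_{c,\rho}$.*

1. *For every K45 model $M$ there is a run on $W$ such that, for all $w,\beta,\psi$, we have $M^\beta,w\models\psi^*$ iff $\psi$ holds at $w$ at stage $\beta$.*
2. *In a K45 model, if $w$ does not have type $r$ and $\mathrm{tr}_{M,w}(0)=0$, then $\mathrm{tr}_{M,w}(\beta)=c$ for all $\beta\ge1$.*
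3. *For every run and node $v$ there are an S5 model $M$ and a state $w$ of type $r$ such that, for all $\beta$ and all $\psi$ over $T\cup I$, we have $M^\beta,w\models\psi^*$ iff $\psi$ holds at $v$ at stage $\beta$.*

*Proof.* Let $M$ be K45. States with a type in $I\cup\{\mathsf{in},\mathsf{out}\}$ always satisfy $\varphi$, so they belong to every $A_\beta$.

Fix $w$ and $t\in T^+$, and let $Y$ be the set of states of type $t$ in $R_a(w)$. By Lemma 1, all members of $Y$ agree with $w$ on $F_{t,c}$ at every stage. So they leave the sets $A_\beta$ simultaneously, if at all. While $Y$ is nonempty and contained in $A_\beta$, the formula $t^*$ holds at $w$, and $F_{t,c}$ has the value of $\kappa_t^*$. Therefore
$$M^\beta,w\models t^*\iff M,w\models t^*\text{ and }M^\xi,w\not\models\kappa_t^*\text{ for all }\xi<\beta.\tag{4}$$

(1) Draw an edge from $w$ to $w'$ if $w'$ has type $\mathsf{in}$ and $wR_auR_bw'$ for some $u$ of type $\mathsf{out}$. Let $t$ hold initially where $t^*$ does. Let $e$ hold at $w$ at stage $\beta$ iff $M^\beta,w\models e^*$. These stages form a set, since by (4) each state satisfies $\mathsf{ring}^*$ at most once. The claim follows from (3) and (4) by induction on $\beta$ and $\psi$.

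(2) The state $w$ must have a type $t\in T^+$ and satisfy $F_{t,c}$ at stage $0$. By (4), $t^*$ is false at $w$ at all later stages. At those stages $F_{t,1}$ is false and $F_{t,0}$ is true.

(3) Choose $\gamma$ above every stage at which an input holds. Add a new node $\hat\xi$ for each $\xi<\gamma$, with edges $\hat\xi\to\hat\zeta$ for $\zeta<\xi$. Let $\mathsf{tick}$ hold initially exactly at the new nodes, and let no other token or input hold at them. By induction, $\mathsf{tick}$ holds at $\hat\xi$ exactly at the stages $\le\xi$. So $\mathsf{ring}$ holds at $\hat\xi$ exactly at stage $\xi$.

For each node $u$ of the enlarged graph, $M$ has the following states:

- $(u,\mathsf{in})$ and $(u,r)$;
- $(u,t)$ for each token $t$ that holds initially at $u$;
- $(u,\mathsf{out},u')$ for each edge $u\to u'$;
- $(u,e,\hat\xi)$ whenever the input $e$ holds at $u$ at stage $\xi$.

The second coordinate is the type. Two states are $a$-equivalent if their first coordinates agree. For each node $u'$, one $b$-class consists of $(u',\mathsf{in})$ and all triples ending in $u'$. The other $b$-classes are singletons, and all other agents have the identity relation.

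At a state with first coordinate $u$, the operator $\langle\mathsf{out}\rangle$ ranges over the successors of $u$. The operator $\langle e\rangle$ ranges over those $\hat\xi$ such that $e$ holds at $u$ at stage $\xi$.

By (3), (4), and induction on stages, the translation is correct for formulas in $\mathsf{tick}$ alone. Hence it is correct for $\mathsf{ring}$, and so for every input. A second induction using (3) and (4) shows that it is correct for all formulas. Take $w=(v,r)$. ∎

#### 4.3.2 From clocks to lies

**Definition 7.** An *$\alpha$-clock* is a system with system formulas $\mathsf{Start}$ and $\mathsf{Stop}$ satisfying the following.

- **(C1)** In every run, if a node satisfies $\mathsf{Start}$ at stage $0$ and $\mathsf{Stop}$ at stage $\beta$, then $\beta\ge\alpha$.
- **(C2)** In some run, some node satisfies $\mathsf{Start}$ at stage $0$ and $\mathsf{Stop}$ at stage $\alpha$.

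The clock is *restartable* if for every $\eta$ some run has a node satisfying $\mathsf{Start}$ at stage $\eta$ and $\mathsf{Stop}$ at stage $\eta+\alpha$. An *$\infty$-clock* is one in which no node of any run satisfies $\mathsf{Start}$ at stage $0$ and $\mathsf{Stop}$ at any stage.

**Lemma 10.** *From an $\alpha$-clock with $2\le\alpha\le\infty$, one can compute, without knowing $\alpha$:*

- (a) *a formula with $\mathrm{bd}_1=\alpha$ in K45, KD45, and S5;*
- (b) *a formula with $\mathrm{bd}_0=\alpha$ in S5;*
- (c) *a formula with $\mathrm{bd}_0=\alpha$ in KD45;*
- (d) *a formula with $\mathrm{bd}_0=\alpha$ in K45, provided that $\alpha=\infty$, or that $\alpha$ is a power of $\omega$ and the clock is restartable.*

*Proof.* Each formula is $\varphi_{c,\rho}$, for the clock possibly enlarged by new tokens. New tokens do not affect the old ones.

For the bound $\mathrm{bd}_c\ge\alpha$, Lemma 9(2) lets us consider only states $w$ of type $r$, and we use the run of Lemma 9(1). When $\alpha<\infty$, we also give a witness for $\mathrm{bd}_c\le\alpha$.

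**(a)** Add a token $\mathsf{fresh}$ with rule $\top$, and a token $\mathsf{armed}$ with rule $\neg\mathsf{fresh}\wedge\mathsf{Stop}$. Take $c=1$ and $\rho=\rho_0^*$, where
$$\rho_0=\mathsf{armed}\wedge\bigl((\mathsf{fresh}\wedge\mathsf{Start})\vee(\neg\mathsf{fresh}\wedge\mathsf{Stop})\bigr).$$
Suppose $\rho_0$ holds at $w$ at stages $0$ and $\beta>0$. If the second disjunct held at stage $0$, then $\mathsf{armed}$ would be false at $\beta$. So $\mathsf{Start}$ holds at stage $0$. Since $\mathsf{fresh}$ is false at $\beta$, $\mathsf{Stop}$ holds at $\beta$. Thus $\beta\ge\alpha$.

For the witness, take the run and node of (C2), with both new tokens initially true. By (C1), $\mathsf{Stop}$ fails at the node before $\alpha$, so $\mathsf{armed}$ still holds at $\alpha$. Hence $\rho_0$ holds at stages $0$ and $\alpha$. Lemma 9(3) gives an S5 witness, which lies in all three classes.

**(b)** Take $c=0$ and
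$$\rho=(\Diamond_a\chi_r\wedge\mathsf{Start}^*)\vee(\neg\Diamond_a\chi_r\wedge\neg\mathsf{Stop}^*).$$
Suppose $\rho$ holds at $w$ at stage $0$ in an S5 model. By reflexivity the first disjunct holds. By Lemma 1, every state of type $r$ in $R_a(w)$ satisfies $\rho$ and is therefore outside $A_1$. So at each stage $\beta\ge1$, the announced formula is true at $w$ iff $\mathsf{Stop}^*$ is. Condition (C1) gives the lower bound, and (C2) with Lemma 9(3) gives the witness.

**(c)** Add a token $z$ with rule $\top$. Take $c=0$ and
$$\rho=(\Diamond_b\top\wedge\Box_b\chi_z\wedge\mathsf{Start}^*)\vee(\Box_b\bot\wedge\neg\mathsf{Stop}^*).$$
States of type $z$ always falsify the announced formula. Suppose $\rho$ holds at $w$ at stage $0$ in a KD45 model. By seriality the first disjunct holds, so $w$ has no $b$-successors from stage $1$ on. From then on, the announced formula is true at $w$ iff $\mathsf{Stop}^*$ is. Apply (C1).

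For the witness, obtain $M,w$ from (C2) and Lemma 9(3). Add a state $w'$ of type $r$ and a state $w''$ of type $z$. Put $R_a(w')=R_a(w)$, $R_i(w')=\{w''\}$ for $i\ne a$, and $R_i(w'')=\{w''\}$ for all $i$.

This model is KD45. No old state reaches a new one, so $w'$ agrees with the original $w$ on all translations at all stages. Thus the announced formula is false at $w'$ at stage $0$ and true at stage $\alpha$.

**(d)** Add a token $\mathsf{armed}$ with rule $\neg\Diamond\mathsf{Start}$. Take $c=0$ and $\rho=\neg(\mathsf{armed}\wedge\Box\mathsf{Stop})^*$. Suppose $\rho$ fails at $w$ at a stage $\beta>0$. Since $\mathsf{armed}$ survived stage $0$, some successor node satisfied $\mathsf{Start}$ at stage $0$. That node satisfies $\mathsf{Stop}$ at $\beta$, so $\beta\ge\alpha$.

For the witness, choose for each $\eta<\alpha$ a run with a node $v_\eta$ that satisfies $\mathsf{Start}$ at $\eta$ and $\mathsf{Stop}$ at $\eta+\alpha=\alpha$. Take the disjoint union of these runs. Add a node $v$ whose successors are the $v_\eta$, with $\mathsf{armed}$ initially true.

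Then $\mathsf{armed}\wedge\Box\mathsf{Stop}$ holds at $v$ at stage $\alpha$. It fails at stage $0$, by (C1) applied to $v_0$. Apply Lemma 9(3). ∎

#### 4.3.3 Construction of clocks

A node of a run can carry a set of stages directly, but not a binary relation on stages. We therefore code relations by sets.

Order pairs of ordinals first by their maximum and then lexicographically. This order $\prec$ is definable from $<$ without quantifiers. Gödel's pairing function $\Gamma(x,y)$ is the order type of the $\prec$-predecessors of $(x,y)$. It is a bijection from pairs of ordinals onto the ordinals, and $\Gamma(x,y)\ge\max(x,y)$.

Call $\gamma$ *closed* if $\Gamma[\gamma\times\gamma]=\gamma$. Infinite cardinals are closed, and so are limits of closed ordinals.

Consider vocabularies consisting of $<$, a ternary symbol $P$, and unary symbols. A $\mu$-model is *standard* if $P=\{(x,y,z)\in\mu^3:\Gamma(x,y)=z\}$. A sentence in such a vocabulary is *simple* if it begins with $\forall x_1$ and is built by $\wedge,\vee,\forall,\exists$ from formulas
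$$x<y,\qquad\neg(x<y),\qquad U(x),\qquad\neg U(x),\qquad P(x,y,z).$$

**Lemma 11** (Normal form). *Let $\theta_0$ have a $\lambda$-model, where $\lambda$ is a limit ordinal. There is a simple sentence $\theta$ such that:*

- *$\theta$ has a standard $\lambda$-model;*
- *whenever $\theta$ has a standard $\mu$-model, $\theta_0$ has a $\mu$-model.*

*One can also compute, from any $\theta_0$ alone, a simple $\theta$ that has the second property and has the first for every closed limit $\lambda$ for which $\theta_0$ has a $\lambda$-model.*

*Proof.* We first define an injection $\lambda\times\lambda\to\lambda$ in the standard structure $(\lambda,<,P)$, using at most one parameter. If $\lambda$ is closed, take $\Gamma$.

Otherwise let $\gamma$ be the largest closed ordinal below $\lambda$; it is infinite. Put $\gamma_0=\gamma+1$ and $\gamma_{n+1}=\Gamma[\gamma_n\times\gamma_n]$. The supremum of the $\gamma_n$ is closed and exceeds $\gamma$, so $\lambda\le\gamma_n$ for some $n$.

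Applying $\Gamma^{-1}$ to all coordinates $n$ times gives a definable injection $\lambda\to(\gamma+1)^{2^n}$. Sending $\gamma$ to $0$ and shifting the finite ordinals gives an injection $\gamma+1\to\gamma$ definable from $\gamma$. Finally, $\Gamma$ injects each finite Cartesian power of $\gamma$ into $\gamma$. Composing these maps gives the required injection.

Let $\pi$ be the defining formula. The sentence $\theta$ says that, for some value of the parameter, $\pi$ defines a total injective binary function $J$, and $\theta_0$ holds after the following replacement. Each atom $R(x_1,\dots,x_m)$, with $R$ other than $<$ and $=$, becomes
$$U_R\bigl(J(x_1,J(x_2,\dots,x_m)\cdots)\bigr).$$
Coding and decoding the relations gives the two properties. For the last assertion, take $\pi=P$.

To make $\theta$ simple, push negations inward and replace $\neg P(x,y,z)$ by
$$\exists x'\exists y'\bigl(P(x',y',z)\wedge(x'\ne x\vee y'\ne y)\bigr).$$
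This is an equivalence in every standard structure, because the coordinates of $\Gamma^{-1}(z)$ are at most $z$. Then express equality and inequality by $<$, and prefix a vacuous $\forall x_1$. ∎

**Lemma 12** (Verification). *From a simple sentence $\theta$ one can compute a system with formulas $\mathsf{Start}$ and $\mathsf{Stop}$ such that:*

1. *If a node of a run satisfies $\mathsf{Start}$ at stage $0$ and $\mathsf{Stop}$ at stage $\mu$, then $\mu$ is a limit ordinal and $\theta$ has a standard $\mu$-model.*
2. *If $\lambda$ is a limit ordinal and $\theta$ has a standard $\lambda$-model, then for every $\eta$ some run has a node satisfying $\mathsf{Start}$ at stage $\eta$ and $\mathsf{Stop}$ at stage $\eta+\lambda$.*

*Proof.* A node will assert a subformula under an assignment. The value of a variable will be the stage at which a corresponding token is destroyed. Atoms $P(x,y,z)$ will be justified by the formula
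$$\begin{aligned}\Delta(x,y,z)={}&\forall x'\forall y'\bigl[(x',y')\not\prec(x,y)\vee\exists z'(z'<z\wedge P(x',y',z'))\bigr]\\&\wedge\ \forall z'\bigl[\neg(z'<z)\vee\exists x'\exists y'((x',y')\prec(x,y)\wedge P(x',y',z'))\bigr].\end{aligned}$$
Write $\prec$ and $\not\prec$ using $\wedge,\vee$ and literals in $<$. In a standard structure, $\Delta(x,y,z)$ is equivalent to $P(x,y,z)$.

Let $x_1,\dots,x_k$ list the variables of $\theta$ and $\Delta$, with $x,y,z$ being $x_1,x_2,x_3$. Below, $\psi$ ranges over occurrences of subformulas in $\theta$ and $\Delta$, with literals treated as leaves. Let $h_\theta\ge1$ be the height of the syntax tree of $\theta$.

**The system.** The inputs are $\mathsf{go}$, $e_1,\dots,e_k$, and $u_U$ for each unary symbol $U$. The tokens are:

- $\ell_\psi$ for each $\psi$, with rule $\bot$;
- $d_i$ for $1\le i\le k$, with rule $e_i$;
- $\mathsf{idle}$, with rule $\mathsf{go}$;
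- $\mathsf{ok}$, with rule $(\mathsf{go}\vee\neg\mathsf{idle})\wedge\neg(\mathsf{Safe}\wedge\Box\mathsf{ok})$.

To define $\mathsf{Safe}$, abbreviate
$$m_i=d_i\wedge e_i,\qquad\mathsf{done}=\bigwedge_i\neg d_i,\qquad\mathsf{Copy}(A,B)=(A\to\Box B)\wedge(\neg A\to\Box\neg B),$$
and $\mathsf{Keep}_i=\bigwedge_{j\ne i}\mathsf{Copy}(m_j,m_j)$. In particular, $\mathsf{Keep}_0$ copies every $m_j$. At a given node, $m_i$ holds at most once. Define $C_\psi$ by the following table.

| $\psi$ | $C_\psi$ |
|---|---|
| $x_i<x_j$ | $m_j\to\neg d_i$ |
| $\neg(x_i<x_j)$ | $m_j\to d_i$ |
| $U(x_i)$ | $m_i\to u_U$ |
| $\neg U(x_i)$ | $m_i\to\neg u_U$ |
| $\psi_1\wedge\psi_2$ | $\Diamond\ell_{\psi_1}\wedge\Diamond\ell_{\psi_2}\wedge\mathsf{Keep}_0$ |
| $\psi_1\vee\psi_2$ | $\Diamond(\ell_{\psi_1}\vee\ell_{\psi_2})\wedge\mathsf{Keep}_0$ |
| $\forall x_i\psi_1$ | $\Diamond(\ell_{\psi_1}\wedge m_i)\wedge\mathsf{Keep}_i$ |
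| $\exists x_i\psi_1$, in $\theta$ | $\Diamond\ell_{\psi_1}\wedge\mathsf{Keep}_i$ |
| $\exists x_i\psi_1$, in $\Delta$ | $\Diamond\ell_{\psi_1}\wedge\mathsf{Keep}_i\wedge(\mathsf{done}\to\Box\mathsf{done})$ |
| $P(x_{f(1)},x_{f(2)},x_{f(3)})$ | $\Diamond\ell_\Delta\wedge\bigwedge_j\mathsf{Copy}(m_{f(j)},m_j)$ |

In the last row, put $f(j)=j$ for $j>3$. Now set
$$\begin{aligned}\mathsf{Safe}={}&\bigwedge_\psi(\ell_\psi\to C_\psi)\wedge\bigwedge_U\mathsf{Copy}(u_U,u_U)\\&\wedge\Bigl(\mathsf{go}\to\bigl(\Box\mathsf{go}\wedge\bigwedge_id_i\bigr)\Bigr)\wedge\bigl(\ell_\theta\to\Diamond(d_1\wedge\neg e_1)\bigr),\\ \mathsf{Start}={}&\mathsf{go}\wedge\ell_\theta\wedge\Diamond d_1,\\ \mathsf{Stop}={}&\mathsf{ok}\wedge\bigwedge_{h\le h_\theta}\Box^h\mathsf{done}.\end{aligned}$$

**Proof of (1).** Let $v_0$ be the given node. Call a node *good* if it satisfies $\mathsf{go}$ at stage $0$ and $\mathsf{ok}$ at stage $\mu$. Thus $v_0$ is good. A good node satisfies $\mathsf{go}\vee\neg\mathsf{idle}$ at every stage. By the rule for $\mathsf{ok}$, it therefore satisfies $\mathsf{Safe}\wedge\Box\mathsf{ok}$ at every stage below $\mu$.

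By $\mathsf{Stop}$, no successor of $v_0$ satisfies $d_1$ at stage $\mu$. So $\mu\ne0$, by $\mathsf{Start}$. If $\mu=\beta+1$, the last conjunct of $\mathsf{Safe}$ at stage $\beta$ gives a successor at which $d_1$ survives to $\mu$. Hence $\mu$ is a limit.

Each successor of a good node satisfies $\mathsf{go}$ at stage $0$. It satisfies $\mathsf{ok}$ at all stages below $\mu$, and hence at $\mu$. So all nodes reachable from $v_0$ are good, and from now on we consider only these nodes. They satisfy every $d_i$ at stage $0$. They also agree on each $u_U$ at all stages below $\mu$. Interpret $U\subseteq\mu$ as the set of stages at which $u_U$ holds.

Call $v$ *proper* if it satisfies $\mathsf{done}$ at stage $\mu$. Equivalently, each $m_i$ holds at $v$ at a unique stage $s_v(x_i)<\mu$. In that case $d_i$ holds at $v$ exactly at the stages $\le s_v(x_i)$. Put
$$H=\{(s_v(x_1),s_v(x_2),s_v(x_3)):v\text{ is proper and satisfies }\ell_\Delta\}.$$
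Let $\mathfrak B$ be the structure on $\mu$ with the usual order, the sets $U$, and $P$ interpreted as $H$.

*Claim.* Suppose $v$ satisfies $\ell_\psi$ and one of the following holds:

- (i) $\psi$ occurs at depth $h$ in $\theta$, and a path of length $h$ leads from $v_0$ to $v$;
- (ii) $\psi$ occurs in $\Delta$, and $v$ is proper.

Then $v$ is proper and $\mathfrak B\models\psi[s_v]$.

*Proof of claim.* In case (i), $\mathsf{Stop}$ makes $v$ proper. We use induction on $\psi$, recalling that $C_\psi$ holds at $v$ at every stage below $\mu$.

For an order literal, evaluate $C_\psi$ at stage $s_v(x_j)$. For a unary literal, evaluate it at $s_v(x_i)$. For a $P$-atom, $C_\psi$ gives a successor satisfying $\ell_\Delta$ with $m_j$ at stage $s_v(x_{f(j)})$ for every $j$. This successor is proper, so the required triple is in $H$.

For $\wedge$ and $\vee$, the successors given by $C_\psi$ are proper and have the assignment $s_v$. Apply the inductive hypothesis to them.

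For $\forall x_i\psi_1$, evaluate $C_\psi$ at an arbitrary $\beta<\mu$. It gives a proper successor satisfying $\ell_{\psi_1}$ with assignment $s_v[x_i\mapsto\beta]$. Again the inductive hypothesis applies.

For $\exists x_i\psi_1$, take a successor $v'$ satisfying $\ell_{\psi_1}$. It inherits the values of all variables other than $x_i$, so it suffices to show that $v'$ is proper. In case (i) this follows from $\mathsf{Stop}$. In case (ii), $\mathsf{done}$ holds at $v$ at stage $\max_js_v(x_j)+1<\mu$. It therefore holds at $v'$ at that stage. ∎

By the claim, $\mathfrak B\models\theta$, and every triple in $H$ satisfies $\Delta$ in $\mathfrak B$. We show by induction on $z$ that $(x,y,z)\in H$ implies $\Gamma(x,y)=z$.

By the inductive hypothesis, the first conjunct of $\Delta$ shows that $\Gamma$ maps every $\prec$-predecessor of $(x,y)$ below $z$. The second conjunct shows that every ordinal below $z$ is such an image. So $\Gamma(x,y)=z$.

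Thus $H$ is contained in the standard interpretation of $P$. Since $P$ occurs only positively in $\theta$, enlarging $H$ gives a standard $\mu$-model.

**Proof of (2).** Let $\mathfrak A$ be a standard $\lambda$-model of $\theta$. The nodes are the pairs $(\psi,s)$ with $s:\{x_1,\dots,x_k\}\to\lambda$ and $\mathfrak A\models\psi[s]$. There is an edge from a node $(\psi,s)$ to a node $(\psi',s')$ in exactly the following cases:

- $\psi'$ is an immediate conjunct or disjunct of $\psi$, and $s'=s$;
- $\psi$ is $\forall x_i\psi'$ or $\exists x_i\psi'$, and $s'$ agrees with $s$ except possibly at $x_i$;
- $\psi$ is $P(x_{f(1)},x_{f(2)},x_{f(3)})$, $\psi'$ is $\Delta$, and $s'(x_j)=s(x_{f(j)})$ for all $j$.

The tokens initially true at $(\psi,s)$ are $\ell_\psi$, $\mathsf{idle}$, $\mathsf{ok}$, and all $d_i$. At this node, $\mathsf{go}$ holds exactly at stage $\eta$, and $e_i$ holds exactly at $\eta+s(x_i)$. The input $u_U$ holds exactly at the stages $\eta+\beta$ with $\beta\in U^{\mathfrak A}$. So $d_i$ holds at $\eta+\beta$ iff $\beta\le s(x_i)$, and $m_i$ holds there iff $\beta=s(x_i)$.

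Every node satisfies $\mathsf{Safe}$ at every stage $\eta+\beta$ with $\beta<\lambda$. The literal, successor, and copying requirements follow from the definition of the graph and the truth of $\psi[s]$. The conjunct about $\mathsf{go}$ is immediate. Two requirements remain:

- Every witness for an existential subformula of $\Delta$ is at most $\max(s(x),s(y),s(z))$. So the largest value of the assignment does not increase along these edges, which gives $\mathsf{done}\to\Box\mathsf{done}$.
- A node $(\theta,s)$ has a successor assigning $\beta+1$ to $x_1$, which gives $\Diamond(d_1\wedge\neg e_1)$.

The rule for $\mathsf{ok}$ is false everywhere before stage $\eta$. By induction it remains false everywhere before $\eta+\lambda$. So all nodes satisfy $\mathsf{ok}\wedge\mathsf{done}$ at stage $\eta+\lambda$. Any node $(\theta,s)$ is as required. ∎

**Lemma 13.** *Every $\alpha\in D$ has an $\alpha$-clock, which can be taken restartable if $\alpha$ is a limit.*

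*Proof.* For a limit $\alpha$, apply Lemma 11 to a sentence describing $\alpha$, and then apply Lemma 12.

A $0$-clock is given by $\mathsf{Start}=\mathsf{Stop}=\top$. From a $\beta$-clock we obtain a $(\beta+1)$-clock as follows. Add a token $d$ with rule $\mathsf{Stop}$, and use $\mathsf{Start}\wedge d$ and $\neg d$ as the new formulas. By (3), an initially true $d$ is false at a stage exactly when $\mathsf{Stop}$ held earlier. This gives (C1) and (C2).

This settles finite $\alpha$. It also settles $\alpha=\lambda+n$ with $\lambda$ a limit, because then $\lambda\in D$ by Lemma 15(1). ∎

### 4.4 Lemmas on describable ordinals

This subsection uses classical methods and does not involve announcements. The bound $\delta^1_2$ is a form of a well-known fact about well-ordered models. We include the arguments to make Theorem 3 checkable.

**Lemma 14.** *From a $\Sigma^1_2$ formula $B(X)$ of second-order arithmetic one can compute a sentence $\theta_B$ with the following properties. In every $\alpha$-model of $\theta_B$, we have $\alpha\ge\omega$, and $X$ is a subset of $\omega$ satisfying $B$. Every such subset occurs in an $\alpha$-model for all sufficiently large $\alpha$.*

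*Proof.* By Kleene's normal form, $B(X)$ holds iff, for some $Y\subseteq\omega$, a certain tree recursive in $X,Y$ is well-founded.

The sentence says that a nonempty initial segment has no last element and no limit elements. It says that this segment carries $X$, $Y$, and addition and multiplication satisfying their recursion equations. Finally, it says that a function from the tree into the universe decreases strictly along extensions. In a well-order, the segment must be $\omega$. ∎

**Lemma 15.**

1. *$D$ contains $\omega$ and the positive integers. If $\alpha\in D$, then $\alpha+1\in D$ and $\alpha\cdot\omega\in E$. If $\lambda$ is a limit, $n<\omega$, and $\lambda+n\in D$, then $\lambda\in D$.*
2. *$\sup D=\sup E=\delta\notin D$.*

*Proof.* (1) The first assertion is clear. Let $\theta$ describe $\alpha$. Then "some proper initial segment carries a model of $\theta$" describes $\alpha+1$.

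Using a ternary relation, we can add "the order is isomorphic to each of its nonempty final segments". This condition holds exactly for powers of $\omega$, so the resulting sentence describes $\alpha\cdot\omega$.

If $\alpha=\lambda+n$, say that there is no last element, and that $\theta$ holds for the order obtained by moving the first $n$ elements to the end. This describes $\lambda$.

(2) Let $\theta$ describe an infinite $\alpha$. By the Löwenheim–Skolem theorem, $\alpha$ is countable. The reals coding a well-ordered model of $\theta$ with universe $\omega$ form a nonempty $\Pi^1_1$ set. Every nonempty $\Pi^1_1$ set has a $\Delta^1_2$ member (Moschovakis, 2009, §4E). Hence $\alpha<\delta$.

Conversely, take a $\Delta^1_2$ well-ordering of $\omega$ of type $\beta$. The statement that $X$ codes this particular relation is $\Sigma^1_2$. Add to the sentence of Lemma 14 that the order coded by $X$ embeds into $<$. The result has well-ordered models, all of type at least $\beta$, so it describes an ordinal $\ge\beta$. The assertion about $E$ follows from (1). ∎

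For the next lemma we use three standard facts.

- There is a sentence whose transitive models are exactly the $L_\gamma$ with $\gamma$ a limit (Boolos, 1970).
- The map $\eta\mapsto L_\eta$ and the satisfaction relation for sets are uniformly definable in $L_\gamma$ for limit $\gamma>\omega$ (Devlin, 1984, Chapter II).
- An infinitary sentence in a countable admissible set has no model iff that set contains a proof of its negation (Barwise, 1975, §III.5).

**Lemma 16.** *The least nonzero ordinal $\nu\notin D$ is $\sigma^1_1$.*

*Proof.* The existence of an $\alpha$-model of $\theta$ is a $\Sigma^1_1$ statement about $L_\alpha$. So no $\Sigma^1_1$-reflecting ordinal is describable, and $\nu\le\sigma^1_1$. It remains to show that $\nu$ is $\Sigma^1_1$-reflecting. By Lemma 15, $\nu$ is a countable limit ordinal greater than $\omega$.

**Reflection without parameters.** Let $\Theta$ be a parameter-free $\Sigma^1_1$ sentence true in $L_\nu$, and let $1\le\beta<\nu$. Write a sentence saying the following.

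- Some proper initial segment carries a model of a sentence describing $\beta$.
- A binary relation $\varepsilon$ on the universe is extensional and has a rank function into $<$.
- The ordinals of $\varepsilon$ are isomorphic to $<$.
- The relation $\varepsilon$ satisfies the sentence characterizing limit levels of $L$, and it satisfies $\Theta$, with new symbols for the second-order witnesses.

If this sentence has a $\gamma$-model, then $\gamma$ is a limit, $\gamma>\beta$, and $L_\gamma\models\Theta$. It has a $\nu$-model, since $|L_\nu|=|\nu|$. As $\nu\notin D$, it has a smaller one. Thus $\Theta$ holds in $L_\gamma$ for arbitrarily large limit $\gamma<\nu$.

**Elimination of parameters.** Call $x\in L_\nu$ *named* if there are $\beta<\nu$ and one parameter-free first-order formula that defines $x$ in $L_\gamma$ for every limit $\gamma\in(\beta,\nu]$. It suffices to show that every element is named. We can then replace parameters by their names and use the previous step.

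If all ordinals below $\xi$ are named, then so are all elements of $L_\xi$. Indeed, each element of $L_{\eta+1}$ is uniformly definable from $\eta$ and finitely many elements of $L_\eta$. So assume that all elements of $L_\xi$ are named, where $\xi<\nu$. We show that $\xi$ is named.

This is clear if $\xi\le\omega$ or $\xi$ is a successor. Otherwise there are three cases. Write $\eta^+$ for the least admissible ordinal above $\max(\eta,\omega)$.

*Case 1: $\xi$ is not admissible.* Then $\Delta_0$-collection fails in $L_\xi$. So for some $p,q\in L_\xi$ and some $\Delta_0$ formula $\psi$, the statement $\forall x\in p\,\exists y\,\psi(x,y,q)$ holds in $L_\xi$, but no element of $L_\xi$ contains witnesses for all $x$. Then $\xi$ is the least $\eta$ such that $L_\eta$ contains $p,q$ and satisfies the statement. Since $p,q$ are named, so is $\xi$.

*Case 2: $\xi$ is admissible and $\xi^+\ge\nu$.* Then $\xi$ is the largest admissible ordinal in $L_\gamma$ whenever $\xi<\gamma\le\nu$.

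*Case 3: $\xi^+<\nu$.* Let $\theta$ describe $\xi$. For $1\le\eta\le\xi$, let $\theta_\eta$ be the conjunction of $\theta$, the diagram of $(\eta,<)$, and $\forall x\bigvee_{\zeta<\eta}x=c_\zeta$. It belongs to $L_{\eta^+}$, and it is satisfiable iff $\theta$ has an $\eta$-model. By Barwise completeness, $\xi$ is the least $\eta\ge1$ such that $L_{\eta^+}$ contains no proof of $\neg\theta_\eta$. This defines $\xi$ in every limit level $L_\gamma$ with $\xi^+<\gamma\le\nu$. ∎

## 5 Complexity of permanent validity

For each fixed finite $\sigma$, $\sigma$-validity is decidable by the reduction axioms of BPAL. By Lemma 5, longer sequences in $S$ that begin with $1$ add nothing to this. Sequences beginning with $0$ behave very differently.

**Theorem 17.** *Let $|G|\ge2$ and $c\in\{0,1\}$. In each of K45, KD45, and S5, the set $\{\varphi:\mathrm{bd}_c(\varphi)=\infty\}=\mathrm{Val}(0c^\delta)$ is $\Pi^1_2$-complete under many-one reductions.*

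*Proof.* The equality follows from (1), Lemma 7, and Theorem 3.

**Upper bound.** The statement $\mathrm{bd}_c(\varphi)<\infty$ asserts the existence of a model and an ordinal with a property computed by transfinite recursion. This property is absolute for transitive models of a suitable finite fragment of ZFC. By reflection, the Löwenheim–Skolem theorem, and the Mostowski collapse, the statement holds iff some real codes a well-founded model of that fragment satisfying it. This is $\Sigma^1_2$.

**Lower bound.** By Lemma 14, it is $\Sigma^1_2$-hard to decide whether a sentence has a well-ordered model. Given such a sentence, let $\theta_0$ say that it holds on some nonempty subset of the universe, and that the order is isomorphic to each of its nonempty final segments.

If the given sentence has a well-ordered model, then $\theta_0$ has a $\lambda$-model for some infinite cardinal $\lambda$. Otherwise $\theta_0$ has no well-ordered model. In either case, $\theta_0$ has $\mu$-models only when $\mu$ is a power of $\omega$.

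Compute a simple $\theta$ by the last assertion of Lemma 11, and compute its system by Lemma 12. If the given sentence has no well-ordered model, this system is an $\infty$-clock. Otherwise it is a restartable $\alpha$-clock, where $\alpha$ is the least limit ordinal for which $\theta$ has a standard $\alpha$-model. This $\alpha$ is a power of $\omega$. Lemma 10 now computes the required formula in every case. ∎

The *announcement limit* of $\varphi$ in $M$ is the submodel on $\bigcap_\beta A_\beta$. It is also the limit of the PAL iteration, since PAL and BPAL agree at states that have not been eliminated.

The *modal iteration calculus* MIC extends multimodal logic by simultaneous inflationary fixed points (Dawar et al., 2004). A family of equations $X_j\leftarrow\psi_j$ is evaluated from empty sets. At each step the current extension of $\psi_j$ is added to $X_j$, and unions are taken at limits.

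**Corollary 18.**

1. *Let $|G|\ge2$. It is $\Pi^1_2$-complete to decide, given $\varphi,\psi\in\mathcal L$, whether in every S5 model each state initially satisfying $\psi$ belongs to the announcement limit of $\varphi$.*
2. *Satisfiability for MIC over arbitrary Kripke models is $\Sigma^1_2$-complete.*

*Proof.* Both upper bounds follow from the absoluteness argument above. The proof of Theorem 17 also shows that the following problem is $\Sigma^1_2$-hard: given a system, decide whether some node of some run satisfies $\mathsf{Start}$ at stage $0$ and $\mathsf{Stop}$ at some stage.

(1) Take $\varphi=\varphi_{0,\mathsf{Stop}^*}$ and $\psi=\chi_r\wedge\mathsf{Start}^*$. A state of type $r$ is eliminated iff it satisfies $\mathsf{Stop}^*$ at some stage. Apply Lemma 9.

(2) Add the token $\mathsf{tick}$. Replace each input $e$ by $\Diamond_e\mathsf{ring}$, using a new modality. Then replace each token $t$ by $p_t\wedge\neg X_t$. Write $\psi'$ for the result of these replacements in $\psi$, and consider the equations
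$$X_t\leftarrow\kappa_t'\quad(t\in T^+),\qquad Y\leftarrow\mathsf{Stop}'.$$
On any Kripke model, the stages of this induction form a run, by (3). Conversely, every run arises in this way after adding the nodes $\hat\xi$ of Lemma 9(3), with an $e$-edge from $v$ to $\hat\xi$ whenever $e$ holds at $v$ at stage $\xi$.

Now conjoin the fixed-point formula for $Y$ with $\mathsf{Start}'$, in which every $X_t$ is replaced by $\bot$. This MIC formula is satisfiable iff the system is a positive instance. ∎

## 6 Discussion

**Interpretation of the results.** Yamada (2026a) observed that truthful announcements are stable while lies are fragile. Theorem 4 measures the difference. Every non-trivially valid pattern that begins with a truth is settled after two announcements. To be sure that an arbitrary true lie holds forever, one must follow it through all stages below $\delta^1_2$, and no smaller bound works.

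The finite hierarchy $01,011,0111,\dots$ has no gaps because every positive integer is describable. The transfinite hierarchy does have gaps. For example, a true lie that holds in all models at all positive stages below $\sigma^1_1$ must also hold at $\sigma^1_1$, although it may still fail later.

K45 differs from the other two classes because an updated model is again an admissible initial model. For finite sequences this makes every impossible lie stable. In the transfinite case it says only that breakdown ordinals are additively indecomposable. Theorem 2 shows that this and describability are the only restrictions.

**PAL and BPAL.** Patterns beginning with $0$ need BPAL, since PAL discards the state being followed. The computational strength does not depend on this choice. By Corollary 18(1), it is already present in truthful announcements on two-agent S5 models.

**Future work.** We have located the earliest stage at which a pattern fails in some model. A different problem is to determine which ordinals are the least bound by which a formula stabilizes in all models. Our construction does not answer this, because the auxiliary nodes $\hat\xi$ can run for arbitrarily long. It would also be interesting to classify transfinite *believable* $\sigma$-validity in the sense of Ågotnes et al. (2018), where the agents must consider the announcement possible at each round.
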